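# When Does the Shapley Value Localize an Anomaly in a Large Sensor Array? A Spectral Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Shapley value has been proposed for deciding whether a given sensor is attacked. Existing analyses of its error probability under dependent observations treat two sensors. We ask whether the error vanishes as correlated sensors are added, when every classifier in the Shapley calculation is optimum. For a stationary Gaussian array with spectral density $f$, the error of the optimum test vanishes exactly when $\int d\omega/f(\omega)=\infty$, which is Kolmogorov's interpolation condition. We prove that the error of the Shapley test vanishes exactly when
$$\iint \frac{d\omega\,d\omega'}{f(\omega)+f(\omega')}=\infty .$$
The same criterion holds for random additive attacks, for Laplacian data, and for sampled Shapley values. On a planar grid with only nearest-neighbor correlation, the optimum test can become perfect while the Shapley test has an error floor. For every finite homogeneous Gaussian network, we also determine the signal-to-noise ratio of the Shapley test from the covariance eigenvalues, up to universal constants.

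**Index Terms**—Shapley value, anomaly localization, sensor arrays, singular detection, spectral density

## I. Introduction

Large monitoring systems are redundant. Their sensors observe related quantities, so a falsified reading can be exposed by comparing it with the others. Using this redundancy is the main reason to prefer a localization statistic built from all the sensors, such as the Shapley value, to one built from the suspect sensor alone.

Let $\mathcal N$ index $N$ sensors with scalar observations $x_j$. The Shapley value of sensor $i$ is
$$\phi(x_i)=\sum_{S\subseteq\mathcal N\setminus\{i\}}\frac{|S|!\,(N-|S|-1)!}{N!}\,\big(v(S\cup\{i\})-v(S)\big).\tag{1}$$
Following Fang and Blum [1], we take $v(S)$ to be the log-likelihood ratio of the observations in $S$, for the attacked class $C_1$ against the unattacked class $C_0$.

We compare three tests, each with the threshold that minimizes its error probability. They use the single-sensor statistic $v(i)$, the Shapley value $\phi(x_i)$, and the optimum statistic $v(\mathcal N)$. Their error probabilities are $P_{e,v}$, $P_{e,\phi}$ and $P_{e,\mathrm{opt}}$. We call a test *consistent* if its error tends to zero as sensors are added while the attack stays fixed.

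When only sensor $i$ is attacked, the optimum statistic is one of the terms of (1), but its weight is only $1/N$. This suggests our question: **if an array is redundant enough to expose an attack with certainty, will the Shapley value expose it?**

For a stationary Gaussian array with spectral density $f$, a classical theorem of Kolmogorov implies that the optimum test is consistent if and only if
$$\int\frac{d\omega}{f(\omega)}=\infty.\tag{2}$$
We prove that the Shapley test is consistent if and only if
$$\iint\frac{d\omega\,d\omega'}{f(\omega)+f(\omega')}=\infty.\tag{3}$$
No regularity of $f$ is assumed. Condition (3) is strictly stronger than (2). For a smooth spectrum with nondegenerate zeros, (2) holds on a line and in the plane, whereas (3) holds only on a line.

The criterion comes from a result for finite networks. Suppose all sensors play symmetric roles, and let $\lambda_1\le\dots\le\lambda_N$ be the covariance eigenvalues. The signal-to-noise ratios (SNRs) for a unit attack then satisfy
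$$D_{\mathrm{opt}}=\frac1N\sum_k\frac1{\lambda_k},\qquad D_\phi\asymp\frac1N\,\frac{\big(\sum_k k/\lambda_k\big)^2}{\sum_k k^2/\lambda_k}.\tag{4}$$
Here $\asymp$ means equality up to constant factors, which in (4) are universal. The Shapley test thus performs as if each eigencomponent of the optimum filter had been multiplied by its rank $k$. This discounts the low-noise components, which are the most informative.

## II. Literature Review

### A. Shapley Value in Sensor Anomaly Localization

The value (1) was introduced in [3] and applied to sensor faults in [4], [5]. Its statistical study began in [2], with classifiers based on the unattacked distribution, and continued in [1], with log-likelihood ratios. Both papers show that the Shapley and single-sensor tests coincide for independent sensors.

For two dependent sensors, [1] shows that the tests differ in three models: Gaussian data with a constant attack, Gaussian data with a Gaussian attack, and Laplacian data with a constant attack. Our criterion covers large-array versions of all three. We also correct one comparison in [1], after Theorem III.1.

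### B. Theoretical Analysis of the Shapley Value

Owen and Prieur [6] give variance-based Shapley values for Gaussian inputs as sums over subsets. Kwon and Zou [7] show that the Shapley weights can order correlated Gaussian features suboptimally. Large-population asymptotics for dataset valuation appear in [8]. Our random-lifetime representation is a reparametrization of G. Owen's integral formula [9], and estimation from random orderings is studied in [10]. We know of no earlier version of (3) or of the second formula in (4).

### C. Interpolation and Learning Curves

Condition (2) comes from [11]. The diagonal entries of inverse covariance submatrices can be read as posterior variances of a Gaussian process with covariance $\Sigma^{-1}$, which lets us borrow two tools.

The dimension count in Theorem III.2 is the idea behind the Micchelli–Wahba bound [12]. The differential inequality in Theorem III.3 corresponds to the "upper continuous" learning-curve approximation of Sollich and Halees [13]. We justify it by a convexity step like the one used for randomly pivoted Cholesky in [14]. We prove what we need, but claim no novelty for either tool. Our contribution is the two-sided control of both the mean and the variance of the Shapley statistic, and the resulting criterion.

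## III. Analytical Results

We make the following assumptions. The first is modified in Theorems III.7 and III.8.

1. Under $C_0$, $\mathbf x=\mathbf n$, where $\mathbf n$ is zero-mean Gaussian with positive definite covariance $\Sigma$. Under $C_1$, $\mathbf x=\mathbf n+Ae_i$, where $A\ne0$ is constant and $e_i$ is the $i$th coordinate vector. The classes are equally likely.
2. The classifiers are $v(S)=\ln\big(p(\mathbf x_S|C_1)/p(\mathbf x_S|C_0)\big)$, with $v(\emptyset)=0$. In particular, $v(S)=0$ when $i\notin S$.

### A. Finite Networks

Give the sensors independent exponential lifetimes of mean one, independent of the data. Let $S_t$ be the set alive at time $t$, and let $U$ consist of $i$ and the sensors that outlive it. Then $\Pr(U=S\cup\{i\})$ is the weight in (1). Writing $E_U$ for the average over $U$ alone,
$$\phi(x_i)=E_U\,v(U),\qquad E_U\,g(U)=\int_0^\infty E\,g(S_t)\,dt\tag{5}$$
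for every $g$ that vanishes on sets not containing $i$. The second identity follows by conditioning on the lifetime of $i$, whose density $e^{-t}$ equals $\Pr(i\in S_t)$.

Let $G_S$ be the inverse of the principal submatrix $\Sigma_S$, padded with zeros to size $N\times N$. Put
$$z_S=e_i^TG_S\mathbf x,\qquad J_S=(G_S)_{ii}.$$
For $S\subseteq S'$, direct multiplication gives
$$G_S\Sigma G_{S'}=G_S,\qquad \operatorname{Cov}(z_S,z_{S'})=J_S.\tag{6}$$
Hence $\operatorname{Var}(z_{S'}-z_S)=J_{S'}-J_S$, so $J_S$ increases with $S$. Also, $\Pi_S=\Sigma^{1/2}G_S\Sigma^{1/2}$ is an orthogonal projection of rank $|S|$. Define
$$Z=E_Uz_U,\qquad m_i=E_UJ_U,\qquad V_i=\operatorname{Var}Z.$$

**Theorem III.1.** *Each of the three tests has error probability $\Phi(-|A|\sqrt D/2)$, where $\Phi$ is the standard Gaussian distribution function and*
$$D_v=1/\Sigma_{ii},\qquad D_\phi=m_i^2/V_i,\qquad D_{\mathrm{opt}}=J_{\mathcal N}.$$
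*Moreover, $D_v\le V_i\le m_i\le D_\phi$. If sensor $i$ is correlated with any other sensor, then $P_{e,\phi}<P_{e,v}$.*

*Proof.* We have $v(S)=Az_S-A^2J_S/2$, so $\phi(x_i)=AZ-A^2m_i/2$. The attack shifts $z_S$ by $AJ_S$ and $Z$ by $Am_i$. Each test therefore separates two Gaussian laws of equal variance, which gives the error formulas.

Convexity of the variance gives $V_i\le m_i$, and hence $m_i\le D_\phi$. By (6), $\operatorname{Cov}(Z,z_{\{i\}})=\operatorname{Var}z_{\{i\}}=D_v$, so Cauchy–Schwarz gives $V_i\ge D_v$. Finally, $\Sigma_{ij}\ne0$ implies $J_{\{i,j\}}>J_{\{i\}}$, and then $m_i>D_v$. ∎

For two unit-variance sensors with correlation $\rho$, the theorem gives
$$D_\phi=\frac{(2-\rho^2)^2}{(1-\rho^2)(4-3\rho^2)}.$$
This contradicts part 2 of [1, Theorem III.6], which states that the Shapley test is inferior for $\rho$ near $-1$. The proof there treats a coefficient $b$ as positive, although it has the sign of $A\rho$. The sign of $\rho$ cannot matter for two sensors, since replacing $x_2$ by $-x_2$ reverses it and changes no likelihood ratio.

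#### 1) Bounds on the mean shift and the variance

Define
$$R(t)=E\,G_{S_t},\qquad \Gamma=\int_0^\infty R(t)\,dt,\qquad H=\Sigma^{1/2}\Gamma\Sigma^{1/2}.$$
These matrices do not depend on which sensor is under test. By (5), $Z=e_i^T\Gamma\mathbf x$, so
$$m_i=\Gamma_{ii},\qquad V_i=(\Gamma\Sigma\Gamma)_{ii}.\tag{7}$$
For a distribution function $F$ on $[0,\infty)$ and $r=1,2,3$, set
$$I_r=I_r(F)=\int_0^\infty\frac{F(s)^r}{s^2}\,ds.\tag{8}$$
Equivalently, $I_r$ is the expected reciprocal of the largest of $r$ independent draws from $F$.

**Theorem III.2.** *If $F$ is the empirical distribution of the eigenvalues of $\Sigma$, then*
$$\frac1N\sum_im_i\ge\frac{I_2}2,\qquad \frac1N\sum_iV_i\ge\frac{I_3}4.$$

*Proof.* Let $Q_s$ project onto the eigenvectors of $\Sigma$ with eigenvalue at most $s$. Put $u=F(s)$, so that $\operatorname{tr}Q_s=Nu$. For every $S$, the quantity $\operatorname{tr}(Q_s\Pi_S)$ is nonnegative and satisfies
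$$\operatorname{tr}(Q_s\Pi_S)\ge\operatorname{tr}Q_s-\operatorname{tr}(I-\Pi_S)=Nu-(N-|S|).$$
Now $E(N-|S_t|)=N(1-e^{-t})\le Nt$ and $H=\int_0^\infty E\,\Pi_{S_t}\,dt$. Therefore
$$\operatorname{tr}(Q_sH)\ge N\int_0^u(u-t)\,dt=\frac{Nu^2}2.\tag{9}$$
Cauchy–Schwarz gives $(\operatorname{tr}Q_sH)^2\le\operatorname{tr}(Q_s)\operatorname{tr}(Q_sH^2)$, so
$$\operatorname{tr}(Q_sH^2)\ge\frac{Nu^3}4.\tag{10}$$
By (7), $\sum_im_i=\operatorname{tr}(\Sigma^{-1}H)$ and $\sum_iV_i=\operatorname{tr}(\Sigma^{-1}H^2)$. Since $\Sigma^{-1}=\int_0^\infty Q_s\,s^{-2}ds$, integrating (9) and (10) against $s^{-2}ds$ proves the theorem. ∎

The next theorem gives upper bounds of the same form. It allows a general $F$ so that it can later be applied to part of an infinite array.

**Theorem III.3.** *Let $F$ be a distribution function on $[0,\infty)$ such that*
$$[(\Sigma+sI)^{-1}]_{jj}\le b(s):=\int\frac{dF(\lambda)}{\lambda+s}\quad\text{for all }j\text{ and all }s>0.\tag{11}$$
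*Then every sensor satisfies*
$$m_i\le\frac{\pi^2}4I_2,\qquad V_i\le10.61\,I_3.$$

*Proof.* Put $\epsilon(t)=\max_jR_{jj}(t)$. By (5), $Z$ is the average over the lifetimes of $\int_0^\infty z_{S_t}dt$. For fixed lifetimes the sets $S_t$ are nested, so by (6) this integral has variance
$$\int_0^\infty\!\!\int_0^\infty J_{S_{\max(t,t')}}\,dt\,dt'=2\int_0^\infty tJ_{S_t}\,dt.$$
Using (7) for the mean shift and convexity for the variance,
$$m_i\le\int_0^\infty\epsilon(t)\,dt,\qquad V_i\le2\int_0^\infty t\,\epsilon(t)\,dt.\tag{12}$$

We next bound $\epsilon$. For $j\in S$, the Schur complement formula reads
$$G_{S\setminus\{j\}}=G_S-\frac{G_Se_je_j^TG_S}{(G_S)_{jj}}.$$
Each living sensor dies at rate one. For any vector $y$, Cauchy–Schwarz therefore gives
$$-y^TR'(t)y=\sum_jE\left[\frac{(y^TG_{S_t}e_j)^2}{(G_{S_t})_{jj}};\ j\in S_t\right]\ge\sum_j\frac{(y^TR(t)e_j)^2}{R_{jj}(t)}\ge\frac{y^TR(t)^2y}{\epsilon(t)}.$$
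The matrix $R(t)\succeq e^{-Nt}\Sigma^{-1}$ is invertible, and
$$(R^{-1})'=-R^{-1}R'R^{-1}\succeq I/\epsilon.$$

Let $s(t)=\int_0^tdt'/\epsilon(t')$. This is an increasing bijection of $[0,\infty)$, because $\epsilon$ is continuous, positive and bounded. Since $R(0)^{-1}=\Sigma$, we obtain $R(t)\preceq(\Sigma+s(t)I)^{-1}$. Then (11) gives $\epsilon(t)\le b(s(t))$.

Because $dt=\epsilon\,ds$, we also have $t\le h(s(t))$, where $h(s)=\int_0^sb(s')\,ds'$. With $\beta(s)=s\,b(s)$, changing variables in (12) yields
$$m_i\le\int_0^\infty\beta^2\,\frac{ds}{s^2},\qquad V_i\le2\int_0^\infty h\,\beta^2\,\frac{ds}{s^2}.\tag{13}$$

It remains to compare these integrals with (8). Let $\|\cdot\|_r$ be the $L^r$ norm for the measure $s^{-2}ds$. Then $\|F\|_r^r=I_r$, and the dilation $g(s)\mapsto g(us)$ multiplies this norm by $u^{1/r}$. We have
$$\beta(s)=\int_0^\infty\frac{F(us)}{(1+u)^2}\,du,\qquad h(s)=\int_0^1\beta(us)\,\frac{du}u.$$
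For $r=2,3$, Minkowski's integral inequality gives
$$\|\beta\|_r\le c_r\|F\|_r,\qquad c_r=\int_0^\infty\frac{u^{1/r}\,du}{(1+u)^2}=\frac{\pi/r}{\sin(\pi/r)},$$
and likewise $\|h\|_3\le3\|\beta\|_3$. By (13) and Hölder's inequality, $m_i\le c_2^2I_2$ and $V_i\le6c_3^3I_3$. Finally, $c_2=\pi/2$ and $6c_3^3<10.61$. ∎

#### 2) Homogeneous networks

Call a network *homogeneous* if any sensor can be mapped to any other by a permutation that preserves $\Sigma$. Examples are stationary rings, stationary periodic grids and equicorrelated sensors.

**Theorem III.4.** *Let $F$ be the eigenvalue distribution of a homogeneous network. Then*
$$D_{\mathrm{opt}}=I_1,\qquad \frac1{43}\,\frac{I_2^2}{I_3}\le D_\phi\le25\,\frac{I_2^2}{I_3}.\tag{14}$$
*In particular, (4) holds.*

*Proof.* By symmetry, $m_i$, $V_i$ and $[(\Sigma+sI)^{-1}]_{ii}$ do not depend on $i$. Thus $D_{\mathrm{opt}}=N^{-1}\operatorname{tr}\Sigma^{-1}=I_1$, and (11) holds with equality. Theorems III.2 and III.3 give
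$$\frac{I_2}2\le m_i\le\frac{\pi^2}4I_2,\qquad \frac{I_3}4\le V_i\le10.61\,I_3,$$
and (14) follows from $D_\phi=m_i^2/V_i$. To obtain (4), use
$$I_r=\sum_{k=1}^N\frac{k^r-(k-1)^r}{N^r\lambda_k},\qquad k^{r-1}\le k^r-(k-1)^r\le rk^{r-1}.\tag{15}$$
∎

**Theorem III.5.** *Consider homogeneous networks with $\lambda_k\asymp(k/N)^a$, uniformly in $k$ and $N$, for a fixed $a>0$. As $N\to\infty$, the SNRs have the following orders.*

| Exponent | $D_{\mathrm{opt}}$ | $D_\phi$ |
|---|---|---|
| $a<1$ | $1$ | $1$ |
| $a=1$ | $\ln N$ | $1$ |
| $1<a<2$ | $N^{a-1}$ | $1$ |
| $a=2$ | $N$ | $(\ln N)^2$ |
| $2<a<3$ | $N^{a-1}$ | $N^{2a-4}$ |
| $a=3$ | $N^2$ | $N^2/\ln N$ |
| $a>3$ | $N^{a-1}$ | $N^{a-1}$ |

*Proof.* By (15), $I_r\asymp N^{a-r}\sum_{k\le N}k^{r-1-a}$. This has order $1$ for $a<r$, order $\ln N$ for $a=r$, and order $N^{a-r}$ for $a>r$. Substitute into (14). ∎

There are thus three thresholds. The optimum test becomes consistent at $a=1$. The Shapley test becomes consistent at $a=2$, and it regains the optimum order of SNR only beyond $a=3$. Every exponent occurs: on a ring with graph Laplacian $\mathcal L$, take $\Sigma=(N^{-2}I+\mathcal L)^{a/2}$.

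### B. Growing Stationary Arrays

Now let $(n_j)_{j\in\mathbb Z^d}$ be a zero-mean stationary Gaussian field with
$$E\,n_jn_k=\int e^{\sqrt{-1}\,(j-k)\cdot\omega}f(\omega)\,d\omega,\qquad 0<\sigma^2=\int f\,d\omega<\infty,$$
where $d\omega$ is the uniform probability measure on $[-\pi,\pi]^d$. The sensor under test is $i=0$. The networks are any finite sets $\mathcal N_1\subset\mathcal N_2\subset\cdots$ that contain $0$ and exhaust $\mathbb Z^d$. Their covariance matrices are positive definite, because a nonzero trigonometric polynomial vanishes only on a null set.

From here on, $F(s)$ is the measure of $\{\omega:f(\omega)\le s\}$. Then
$$b(s)=\int\frac{d\omega}{f+s},\qquad I_1=\int\frac{d\omega}f,\qquad I_2=\iint\frac{d\omega\,d\omega'}{\max(f(\omega),f(\omega'))}.$$
So (2) says $I_1=\infty$, and (3) is equivalent to $I_2=\infty$.

We use Kolmogorov's formula [11] in the following form. For $s\ge0$, as the finite set $B\ni j$ increases to $\mathbb Z^d$,
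$$[(\Sigma_B+sI)^{-1}]_{jj}\uparrow b(s).\tag{16}$$
It holds in every dimension. For $s>0$, the gap between the two sides is the minimum of $\int|q-(f+s)^{-1}|^2(f+s)\,d\omega$ over trigonometric polynomials $q$ with frequencies in $B-j$, and this tends to zero by density. The case $s=0$ follows by monotonicity.

#### 1) The limiting SNR

For finite $B\ni0$, write $Z(B)$, $m(B)$ and $V(B)$ for the quantities of sensor $0$ in the network $B$.

**Theorem III.6.** *The sequence $m(\mathcal N_\ell)$ increases to a limit $m_\infty$ with*
$$\tfrac12I_2\le m_\infty\le\tfrac{\pi^2}4I_2.$$
*If $I_2<\infty$, then $D_\phi$ converges to a finite limit that satisfies the two inequalities in (14).*

*Proof.* Assign lifetimes to the whole lattice, and let $U_\infty$ consist of $0$ and the sites that outlive it. In the network $B$ we may take $U=U_\infty\cap B$. Hence $m(B)$ increases with $B$, and $m_\infty=\sup_Bm(B)$. By (16), every $\Sigma_B$ satisfies (11), so Theorem III.3 gives the upper bound.

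For the lower bound, let $B_L$ be a cube of side $L$ and let $F_L$ be the eigenvalue distribution of $\Sigma_{B_L}$. The fraction of sites within any fixed distance of the boundary tends to zero. Thus (16) gives, for $s>0$,
$$\int\frac{dF_L(\lambda)}{\lambda+s}=\frac{\operatorname{tr}(\Sigma_{B_L}+sI)^{-1}}{|B_L|}\longrightarrow b(s).$$
The $F_L$ are tight, since each has mean $\sigma^2$. A distribution is determined by its Stieltjes transform, so $F_L\to F$ weakly. (This is Szegő's limit theorem.) Fatou's lemma gives
$$I_r(F)\le\liminf_LI_r(F_L).\tag{17}$$
By stationarity, sensor $j$ of $B_L$ has mean shift $m(B_L-j)\le m_\infty$. Theorem III.2 and (17) now give $m_\infty\ge I_2/2$.

Suppose $I_2<\infty$. For $B\subseteq B'$, convexity and (6) give
$$\operatorname{Var}\big(Z(B')-Z(B)\big)\le m(B')-m(B).$$
Hence $V(B)$ converges to a limit $V_\infty$ as $B\uparrow\mathbb Z^d$, independent of the exhaustion. Since $V(B)\le m_\infty$, the average of $V(B_L-j)$ over $j\in B_L$ also tends to $V_\infty$. Theorems III.2 and III.3, with (17), give $I_3/4\le V_\infty\le10.61\,I_3$. The claim follows because $D_\phi\to m_\infty^2/V_\infty$. ∎

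#### 2) The consistency criterion

We now allow the attack to be random, which covers the constant, Gaussian and uniform attacks of [1]. Since (1) has exponentially many terms, we also consider the *sampled Shapley test*. It averages $v(U)$ over $M_\ell$ independent draws of $U$, and its threshold may depend on the draws.

**Theorem III.7.** *Let $A$ be independent of the field, with any fixed law $\nu$ such that $\nu(\{0\})=0$.*

1. *The optimum test is consistent if and only if (2) holds.*
2. *The Shapley test is consistent if and only if (3) holds.*
3. *If $M_\ell\to\infty$, however slowly, the sampled Shapley test is consistent if and only if (3) holds.*

*When the relevant condition fails, the error is bounded away from zero.*

*Proof.* Let $U$ have an arbitrary law on the subsets of the network that contain $0$. Put $T=E_Uv(U)$ and $m=E_UJ_U$. We show that the test using $T$ has vanishing error when $m\to\infty$, and error bounded below when $m$ is bounded. Both estimates will be uniform over networks and laws of $U$.

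For $0\in S$,
$$v(S)=\ln\int\exp\big(\alpha z_S-\alpha^2J_S/2\big)\,\nu(d\alpha).\tag{18}$$
Let $\xi_S=e_0^TG_S\mathbf n/\sqrt{J_S}$, a standard Gaussian variable, and let $Y=E_U\xi_U^2$, which has mean one. We have $z_S=\sqrt{J_S}\,\xi_S$ under $C_0$, and $z_S=AJ_S+\sqrt{J_S}\,\xi_S$ under $C_1$. Maximizing the exponent in (18) gives $v(S)\le z_S^2/(2J_S)$. Therefore
$$T\le Y/2\ \text{ under }C_0,\qquad T\le A^2m+Y\ \text{ under }C_1.\tag{19}$$

*Large $m$.* Under $C_1$, restrict (18) to the interval with endpoints $A/2$ and $3A/2$. Its $\nu$-mass $q(A)$ is almost surely positive. On this interval the exponent is at least
$$\tfrac38A^2J_S-\tfrac32|A|\sqrt{J_S}\,|\xi_S|\ge\tfrac18A^2J_S-\tfrac94\xi_S^2.$$
Hence $T\ge\ln q(A)+A^2m/8-9Y/4$. With threshold $\sqrt m$, Markov's inequality bounds the false alarm probability by $1/(2\sqrt m)$, and the miss probability by
$$\Pr\big(\ln q(A)+A^2m/8\le2\sqrt m\big)+\frac9{4\sqrt m}.$$
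Both bounds tend to zero as $m\to\infty$.

*Bounded $m$.* Suppose $m\le\bar m$. By (19), there is a number $\theta$, depending only on $\bar m$ and $\nu$, with $\Pr(T<\theta|C_1)\ge1/2$.

Choose a compact interval $K$ with $0\notin K$ and $\nu(K)>0$. Let $\alpha_1\ne0$ and $\alpha_2$ be the first two moments of $\nu$ conditioned on $K$. Restricting (18) to $K$ and applying Jensen's inequality gives
$$T\ge\ln\nu(K)+\alpha_1E_Uz_U-\alpha_2\bar m/2.$$
Under $C_0$, $E_Uz_U$ is zero-mean Gaussian. Its variance is at least $1/\sigma^2$, because the covariance argument in Theorem III.1 applies to any law of $U$. Thus $\Pr(T>\theta|C_0)\ge\delta$ for some $\delta>0$ depending only on $\bar m$, $\nu$ and $\sigma$. Every threshold therefore has miss probability at least $1/2$ or false alarm probability at least $\delta$.

*The three tests.* Part 1 follows by taking $U=\mathcal N_\ell$ and using (16) with $s=0$. Part 2 follows from Theorem III.6.

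For part 3, condition on the draws and apply the estimates to their empirical law, whose mean shift we call $\hat m$. If $m_\infty<\infty$, then $\hat m\le2m_\infty$ with probability at least $1/2$. If $m_\infty=\infty$, fix $\ell_0$. For $\ell\ge\ell_0$, $\hat m$ is at least the sample mean of $J_{U\cap\mathcal N_{\ell_0}}$, which converges in probability to $m(\mathcal N_{\ell_0})$. Since $\ell_0$ is arbitrary, $\hat m\to\infty$ in probability. ∎

Ranking the sensors instead of thresholding does not remove the failure. Collecting terms in (1) shows that $\phi(x_0)-\phi(x_j)$ is the Shapley value of sensor $0$ in the network with sensor $j$ deleted. Under a constant attack, it is Gaussian with mean at most $A^2m_\infty/2$ and variance at least $A^2/\sigma^2$. So if (3) fails, each unattacked sensor outranks the attacked one with probability at least $\Phi(-|A|\sigma m_\infty/2)>0$.

We turn to Laplacian data. Let the unattacked field be $\mathbf y=\sqrt W\,\mathbf n$, where $W$ is an independent gamma variable with shape $3/2$ and scale $8$. Because
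$$\int_0^\infty w^{-1/2}e^{-u/(2w)-w/8}\,dw=\sqrt{8\pi}\,e^{-\sqrt u/2},$$
every pair of sensors has the bivariate Laplacian density used in [1].

**Theorem III.8.** *Parts 1 and 2 of Theorem III.7 also hold for the field $\mathbf y$ under a constant additive attack $A\ne0$.*

*Proof.* Take $U=\mathcal N_\ell$ for the optimum test and $U=U_\infty\cap\mathcal N_\ell$ for the Shapley test. In both cases $J_U$ increases with $\ell$, and $|U|\to\infty$ almost surely. Keep the notation $T$, $m$, $\xi_S$ and $Y$. It suffices to show that the test is consistent exactly when $m\to\infty$.

The symmetry $\mathbf y\mapsto-\mathbf y$ shows that $T$ under $C_0$ has the law of $-T$ under $C_1$. The minimum error therefore lies between $\frac12\Pr(T<0|C_1)$ and $\Pr(T\le0|C_1)$. We work under $C_1$.

Let $\kappa_S$ be the conditional law of $W$ given $\mathbf y_S$. Then
$$e^{-v(S)}=\int e^{-\Delta_S/(2w)}\,\kappa_S(dw),\qquad \Delta_S=A^2J_S+2A\sqrt{WJ_S}\,\xi_S.\tag{20}$$
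Put $\delta_S=\int|w^{-1}-W^{-1}|\,\kappa_S(dw)$. In terms of $L^p$ norms of random variables, the triangle inequality and conditional Jensen inequality give
$$\|\delta_S\|_{4/3}\le2\,\big\|E[W^{-1}|\mathbf y_S]-W^{-1}\big\|_{4/3}=:\gamma_{|S|}.$$
The right side depends only on $|S|$, because whitening turns $\mathbf y_S$ into $|S|$ conditionally independent Gaussian samples of variance $W$. Infinitely many such samples determine $W$, and $EW^{-4/3}<\infty$. By martingale convergence, $\gamma_k$ is bounded and tends to zero.

*Bounded $m$.* Jensen's inequality in (20) gives $v(S)\le\Delta_S/(2W)+|\Delta_S|\delta_S/2$. Thus
$$T\le\frac{A^2m}{2W}+\frac A{\sqrt W}E_U\big[\sqrt{J_U}\,\xi_U\big]+\frac12E_U\big[|\Delta_U|\delta_U\big].$$
We have $\|\Delta_S\|_4\le C(1+J_S)$ for a constant $C$. By Hölder's inequality, the last term has mean at most $C\,E_U[(1+J_U)\gamma_{|U|}]$. This tends to zero by dominated convergence, since $\lim_\ell J_U$ is integrable.

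The average in the middle term is zero-mean Gaussian, independent of $W$, with variance at least $1/\sigma^2$. So the first two terms sum to less than $-1$ with probability bounded away from zero. Hence $\liminf\Pr(T<0|C_1)>0$.

*Unbounded $m$.* Fix $c>0$ and put $\Delta_S'=\min(\max(\Delta_S,0),c)$. From (20),
$$\max(v(S),0)\ge-\ln\Big(e^{-\Delta'_S/(2W)}+\frac c2\delta_S\Big)\ge\frac{\Delta'_S}{2W}-\frac c2e^{c/(2W)}\delta_S.$$
Also $\Delta_S\ge A^2J_S/2-2W\xi_S^2$ and $v\ge\max(v,0)-e^{-v}$. Averaging over $U$ gives
$$T\ge\frac{E_U\min(A^2J_U/2,\,c)}{2W}-Y-E_Ue^{-v(U)}-\frac c2e^{c/(2W)}E_U\delta_U.$$
Both $Y$ and $E_Ue^{-v(U)}$ have mean one under $C_1$. For fixed $c$, the last term tends to zero in probability. By monotone convergence, the numerator of the first term tends to infinity when we let $\ell\to\infty$ and then $c\to\infty$. Hence $\Pr(T\le0|C_1)\to0$. ∎

#### 3) The role of dimension

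**Theorem III.9.** *Let $f$ be periodic and twice continuously differentiable, with at least one zero and a positive definite Hessian at each zero. In the models of Theorems III.7 and III.8, the optimum test is consistent exactly when $d\le2$, and the Shapley test is consistent exactly when $d=1$.*

*Proof.* The zeros are isolated, hence finite in number, and Taylor's theorem gives $F(s)\asymp s^{d/2}$ as $s\downarrow0$. By (8), $I_r=\infty$ exactly when $rd\le2$. ∎

For example, take unit-variance sensors with correlation $\rho=\pm1/(2d)$ between nearest neighbors and no other correlation. Then $f(\omega)=1+2\rho\sum_k\cos\omega_k$ satisfies the hypotheses. On a line, both tests become perfect. On a square grid, where $|\rho|=1/4$, only the optimum test does.

## IV. Numerical Results

We illustrate Theorem III.4 with unit-variance sensors having a common pairwise correlation $\rho$. All values come from closed forms, without simulation.

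The covariance has eigenvalue $\mu=1+(N-1)\rho$ on the constant vector $\mathbf 1$ and $\mu'=1-\rho$ on its orthogonal complement. By symmetry, $H$ has corresponding eigenvalues $\eta$ and $\eta'$. The size $|U|$ is uniform on $\{1,\dots,N\}$, and $\mathbf 1^TG_Ue_i=1/(1+(|U|-1)\rho)$. Also $\operatorname{tr}H=\int_0^\infty E|S_t|\,dt=N$. Hence
$$\eta=\frac\mu N\sum_{k=0}^{N-1}\frac1{1+k\rho},\qquad \eta'=\frac{N-\eta}{N-1},\qquad D_\phi=\frac{\big(\eta/\mu+(N-1)\eta'/\mu'\big)^2}{N\big(\eta^2/\mu+(N-1)\eta'^2/\mu'\big)}.$$

**Table I.** Equicorrelated sensors with $A=1$. In every row, $D_v=1$ and $P_{e,v}=0.309$.

| $N$ | $\rho$ | $I_2^2/I_3$ | $D_\phi$ | $D_{\mathrm{opt}}$ | $P_{e,\phi}$ | $P_{e,\mathrm{opt}}$ |
|---|---|---|---|---|---|---|
| 2 | $\pm0.8$ | 2.50 | 2.47 | 2.78 | 0.216 | 0.202 |
| 10 | $0.11$ | 1.06 | 1.05 | 1.06 | 0.304 | 0.303 |
| 10 | $-0.11$ | 3.58 | 4.03 | 10.81 | 0.158 | 0.050 |
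| 100 | $0.0101$ | 1.005 | 1.004 | 1.005 | 0.308 | 0.308 |
| 100 | $-0.0101$ | 3.96 | 4.12 | 100.98 | 0.155 | $2.5\times10^{-7}$ |

In these examples, $I_2^2/I_3$ is much closer to $D_\phi$ than the constants in (14) guarantee. The sign of the correlation also matters here, unlike in the two-sensor case. Negative correlation creates one very quiet eigencomponent, which the optimum test exploits and the Shapley test largely discards.

## V. Conclusion

Redundancy that exposes an attack with certainty need not suffice for the Shapley value, even with optimum classifiers. On a stationary Gaussian or Laplacian array, the exact requirement is the divergence of the double integral (3), which is strictly stronger than Kolmogorov's condition. On a finite homogeneous Gaussian network, the Shapley SNR is given up to universal constants by the rank-weighted formula (4). For Gaussian data, any growing number of sampled terms is consistent whenever the full sum is.

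These results assume one attacked sensor and known distributions, and we do not claim that the constants in (14) are sharp. The best constants, and the criterion under simultaneous attacks, remain open.
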